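# Repeated Change Detection under One Privacy Budget: Optimal Delay for Censored Block Models and a Variance Law for Streams of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online community detection when labels change many times and one $(\epsilon,\delta)$ budget protects the entire history of each node pair. Consider a censored block model with $n$ nodes, edge probability $a\log(n)/n$ and sign noise $\zeta$, and let $\Gamma=a(\sqrt{1-\zeta}-\sqrt\zeta)^2$. For fixed $\epsilon$, $\delta=n^{-c}$ with $c>1$, and a polynomial horizon $T$, the optimal delay for exactly tracking every label through $K$ changes per node is

$$\max\Big\{1,\ \min\big\{(K/n^{1+\Gamma})^{1/2},\ (T/n^{1+\Gamma})^{1/3}\big\}\Big\}$$

up to a factor $n^{o(1)}$. We assume known initial labels, at most $n/3$ changes per step, and that changes of the same node are further apart than the delay. Our tracker runs in time $n^{O(\log n)}$.

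The same tools give a general law. Take any $T$ dominated testing problems on independent data, with each user contributing one sample to each. For fixed $\epsilon$ and sufficiently small $\delta$, the number of users needed to solve them all privately is, up to polylogarithmic factors, the least $m$ at which the smallest attainable variances of the $m$-sample tests sum to at most $m$. This recovers the $\sqrt T$ cost for Bernoulli means and gives $T^{1/3}$ for the location of a uniform distribution.

## I. Introduction

Community detection seeks the hidden partition behind an observed network. In the censored block model (CBM), each pair of nodes is observed with probability $p=a\log(n)/n$. An observed pair reports whether its endpoints share a community, and the report is wrong with probability $\zeta$. With

$$\Gamma=a\big(\sqrt{1-\zeta}-\sqrt\zeta\big)^2,$$

all labels can be recovered from one graph if $\Gamma>1$, and not if $\Gamma<1$ [2].

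Seif, Xie, Goldsmith and Poor [1] considered a stream of such graphs under differential privacy (DP). They asked how the privacy budget, the detection delay and exact recovery trade off. Their procedures detect one change and hide one entry of one graph. A long-running monitor faces a harder problem: communities keep changing, and the sensitive object is the whole history of a relationship. Every alarm then draws on the same budget, and composition theorems suggest a delay of order $\sqrt K$ after $K$ changes.

We determine the exponent of the optimal delay in this setting, for fixed $\epsilon$, inverse polynomial $\delta$ and the label sequences of Definition 1. The first $n^{1+\Gamma}$ changes of every node can be tracked with subpolynomial delay. Beyond that point the delay must grow polynomially (Table I). Thus the quantity that decides exact recovery from one graph also decides how long a privacy budget lasts.

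The intuition is that a label change is a fact about the model, so announcing it reveals little about the sample. What leaks is the *error* in its estimated time. A graph next to a change is ambiguous with probability about $n^{-\Gamma}$, and a given pair appears in that graph with probability about $1/n$. One pair therefore moves about $K/n^{1+\Gamma}$ of the estimated change times, each by about one step. Hiding this takes timing noise of order $(K/n^{1+\Gamma})^{1/2}$.

Our second result shows that this is a general phenomenon. In a stream of hypothesis tests on independent data, the privacy cost of a test is the smallest variance with which it can be performed. These costs add, and $N$ users can afford a total of about $N$. For fixed $\epsilon$ and small $\delta$, this reduces the private sample complexity of an arbitrary stream of dominated tests, up to polylogarithmic factors, to non-private questions about single tests.

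**Table I.** Delay when whole pair histories are protected. The first three rows hold up to $n^{o(1)}$, under the assumptions of Theorem IV.1.

| Privacy | Regime | Optimal delay |
|---|---|---|
| $(\epsilon,\delta)$ | $\min\{K,T\}\le n^{1+\Gamma}$ | $1$ |
| $(\epsilon,\delta)$ | $n^{1+\Gamma}\le K\le (T^2n^{1+\Gamma})^{1/3}$ | $(K/n^{1+\Gamma})^{1/2}$ |
| $(\epsilon,\delta)$ | $T\ge n^{1+\Gamma}$ and larger $K$ | $(T/n^{1+\Gamma})^{1/3}$ |
| $(\epsilon,0)$ | $K>2\epsilon n+1$ | at least $T/(2\epsilon n+2)-1$ |

*a) Related Works.* Private detection of a single change is studied in [1], [3]–[5], and private recovery from a single graph in [6]–[8]. Joseph et al. [9] track an evolving mean in the local model, with error depending on the number of changes. The sparse vector technique [10] pays only for alarms, and individual accounting [11], [12] charges only the users who contribute. These methods supply upper bounds. To our knowledge, they have not led to the optimal delay for repeated changes or to a characterization for general streams of tests.

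Our converses follow the fingerprinting method [13], [14], which correlates the output with one user's data. Its general forms use the score of a smooth family [15] or an exponential tilt [16]. We build the test statistic from the mechanism itself and apply the Efron–Stein inequality. This needs no smoothness, so it covers discrete change times.

Our release mechanism starts from the stable subsets of Kohli and Laskowski [17]; see also [18], [19]. Those works make a single release. The added step here is a halving argument that releases a whole stream online, at a polylogarithmic cost. Averaging over subsamples goes back to [20]. Variance has been linked to stability in adaptive data analysis [21], and replicability to privacy in [22]. Splitting a graph for a rough estimate and a refinement is standard [23].

*b) Notation.* Boldface letters are matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. The map $\operatorname{clip}$ truncates each coordinate to $[-1,1]$. We write $\operatorname{Ham}$ for Hamming distance and $\operatorname{Lap}(b)$ for the Laplace law of scale $b$. Logarithms are natural unless marked. Constants $c,C$ may change from line to line.

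## II. Problem Setup

### A. Data Model

For $\sigma\in\{\pm1\}^n$, a matrix $\mathbf A\sim\mathsf{CBM}(\sigma,p,\zeta)$ is symmetric, has zero diagonal, and has independent entries above the diagonal. The entry $A_{ij}$ equals $\sigma(i)\sigma(j)$ with probability $p(1-\zeta)$, equals $-\sigma(i)\sigma(j)$ with probability $p\zeta$, and is $0$ otherwise. Throughout, $a>0$ and $\zeta\in(0,1/2)$ are fixed and $p=a\log(n)/n$.

We observe independent snapshots $\mathbf A_t\sim\mathsf{CBM}(\sigma_t,p,\zeta)$ for $t=1,\dots,T$. As in [1], the initial labels $\sigma_0$ are known. Node $i$ *changes at time $t$* if $\sigma_t(i)\ne\sigma_{t-1}(i)$.

**Definition 1 (Admissible sequences).** The class $\mathcal S(K,D)$ consists of the deterministic label sequences such that

1. $\operatorname{Ham}(\sigma_t,\sigma_{t-1})\le n/3$ for all $t$;
2. each node changes at most $K$ times;
3. two changes of the same node are more than $D$ steps apart.

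The first condition resolves the global sign ambiguity. The third ensures that each label lasts long enough for a delay-$D$ guarantee to apply to it. Different nodes may change at unrelated times.

**Definition 2 (Delay).** A *tracker* outputs $\hat\sigma_t$ after seeing $\mathbf A_1,\dots,\mathbf A_t$. It has *delay $D$* if, for every sequence in $\mathcal S(K,D)$, with probability at least $3/4$,

$$\hat\sigma_t(i)=\sigma_t(i)\quad\text{for all }(t,i)\text{ such that }i\text{ has no change in }(t-D,t].$$

In particular, all labels must be recovered exactly whenever the last $D$ steps contain no change.

### B. Differential Privacy for Graph Streams

We use the central model. There are $N$ users, each holding one entry per round. Two streams are *neighbors* if they differ only in the entries of one user, in any number of rounds.

**Definition 3 (Privacy of histories).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if

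$$\Pr(\mathcal M(x)\in E)\le e^\epsilon\Pr(\mathcal M(x')\in E)+\delta$$

for all neighbors $x,x'$ and all events $E$ concerning its entire output sequence.

For graph streams, the users are the $\binom n2$ node pairs. Privacy must hold on all inputs, whether or not they come from a CBM. Let $D^*$ be the least $D\ge0$ for which an $(\epsilon,\delta)$-DP tracker with delay $D$ exists.

### C. Streams of Hypothesis Tests

For each $t\le T$, let $\{P_{t,\theta}:\theta\in\Theta_t\}$ be a family dominated by a $\sigma$-finite measure, with disjoint hypotheses $\Theta_{t,0},\Theta_{t,1}\subseteq\Theta_t$. Unknown parameters $\theta_t\in\Theta_t$ are fixed in advance. In round $t$, each user receives an independent sample from $P_{t,\theta_t}$, and the mechanism outputs a bit. It *errs* if $\theta_t\in\Theta_{t,b}$ and the bit is not $b$. Either bit is acceptable when $\theta_t$ lies in neither hypothesis.

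Let $N^*$ be the least number of users for which some $(\epsilon,\delta)$-DP mechanism makes no error with probability at least $3/4$, for every parameter sequence.

**Definition 4 (Variance cost).** Let $\mathcal F_t(m)$ be the set of $[0,1]$-valued functions $f$ of $m$ samples with $\mathbb E_\theta f\le1/3$ on $\Theta_{t,0}$ and $\mathbb E_\theta f\ge2/3$ on $\Theta_{t,1}$. With $\inf\emptyset=\infty$, put

$$V_t(m)=\inf_{f\in\mathcal F_t(m)}\ \sup_{\theta\in\Theta_t}\operatorname{Var}_\theta(f),\qquad m^*=\min\Big\{m\ge1:\ \sum_{t=1}^TV_t(m)\le m\Big\}.$$

Neither quantity refers to privacy.

## III. Proposed Method: Online Release of Stable Statistics

### A. Privacy Mechanism

Suppose there are $J$ rounds. For a set $S$ of users, let $f_j(x;S)$ be a vector-valued statistic that depends only on rounds $1,\dots,j$ of the users outside $S$. Given $\epsilon\in(0,1]$, $\delta,\beta\in(0,1/2]$ and a tolerance $\Delta>0$, set

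$$r=\Big\lceil\frac{32}\epsilon\log\frac{40J}{\beta\delta}\Big\rceil,\qquad R=2r+1,$$

$$\Delta_1^2=8\Delta^2\big(1+2r\log_2(N+1)\big),\qquad \rho=\frac{2\Delta_1}\epsilon\sqrt{2\log(3/\delta)}.$$

We assume $N\ge R$. Call a set $S$ with $|S|\le R$ *valid in round $j$* if

$$\sum_{k\le j}\|f_k(x;S_1)-f_k(x;S_2)\|^2\le\Delta^2\quad\text{for all }S_1,S_2\supseteq S\text{ of size at most }R.$$

Let $d_j(x)$ be the smallest size of a valid set. It is well defined because every set of size $R$ is valid. Let $\mathcal W_j(x)$ be the family of valid sets of size at most $r$.

**Algorithm 1 (Online release).** Draw $Z_0\sim\operatorname{Lap}(4/\epsilon)$. In round $j$:

1. Draw $Z_j\sim\operatorname{Lap}(8/\epsilon)$. Halt if $d_j(x)+Z_j\ge r/2+Z_0$ or $\mathcal W_j(x)=\emptyset$.
2. Let $F_j(x)$ be the average of $f_j(x;S)$ over $S\in\mathcal W_j(x)$.
3. Release $F_j(x)+\mathcal N(0,\rho^2\mathbf I)$.

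**Lemma III.1 (Online release).** *Algorithm 1 is $(\epsilon,\delta)$-DP on all inputs. If $\emptyset$ is valid in round $J$, then it halts with probability at most $\beta/4$, and each $F_j$ is the average of $f_j(x;S)$ over all $|S|\le r$.*

The proof is in Appendix B. The noise is calibrated to the effect of deleting a few users from the actual stream. Inserting a user could have a far larger effect.

### B. Tracking Procedure

Fix a small $\eta\in(0,1/2)$. Divide time into *blocks* of length $L$, and blocks into *sub-blocks* of length $\ell=\lceil\log^2n\rceil$. Mark each pair at each time independently with probability $\eta$, without looking at the data.

**Algorithm 2 (Private tracker).** For a set $S$ of pairs, define the following statistics.

1. Set the entries of $\mathbf A_t$ in $S$ to zero. Split the result into its marked part $\mathbf B_t^S$ and its unmarked part $\mathbf H_t^S$.
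2. Let $v_t^S$ be a unit top eigenvector of $\mathbf B_t^S$, with ties broken by a fixed rule. Put $w_t^S=\pm\operatorname{clip}(\sqrt n\,v_t^S)$, choosing the sign so that $\langle w_t^S,w_{t-1}^S\rangle\ge0$, where $w_0^S=\sigma_0$.
3. Refine to $y_t^S=\operatorname{clip}(\mathbf H_t^Sw_t^S)$.
4. For each sub-block $I$, put $z_I^S=\operatorname{clip}\big(\frac2\ell\sum_{t\in I}y_t^S\big)$.
5. Let $f_j(\mathbf A;S)$ be the average of $z_I^S$ over the sub-blocks of block $j$.

Run Algorithm 1 with blocks as rounds, budget $(\min\{\epsilon,1\},\delta)$, $\beta=1/n$ and $\Delta=\log^{-3}n$. At time $t$, output the signs of the latest released vector, or $\sigma_0$ if there is none.

The clipping in Step 4 is what removes the cost of quiet periods. With high probability, a sub-block in which a node does not change returns exactly that node's label, for every small $S$.

### C. Testing Procedure

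Let $m=m^*$. Choose a symmetric $\phi_t\in\mathcal F_t(m)$ attaining $V_t(m)$; Appendix E shows that one exists. Let $f_t(x;S)$ be the average of $\phi_t$ over all $m$-subsets of the round-$t$ samples of users outside $S$. Run Algorithm 1 with $J=T$ and

$$\Delta=\frac{5mR}N\sqrt{R\log(N+1)+\log(4/\beta)}.$$

Answer $1$ when the released value exceeds $1/2$.

## IV. Theoretical Analysis

We state the results here and give their proofs in the appendices.

### A. The Optimal Detection Delay

**Theorem IV.1 (Optimal delay).** *Fix $a>0$, $\zeta\in(0,1/2)$, $\epsilon>0$, $c_0>1$, $\kappa\ge0$ and $\tau>0$. Let $\delta=n^{-c_0}$, $K=\lfloor n^\kappa\rfloor$ and $T=\lfloor n^\tau\rfloor$. Then*

$$D^*+1=n^{\alpha+o(1)},\qquad \alpha=\max\Big\{0,\ \min\Big\{\frac{\kappa-1-\Gamma}2,\ \frac{\tau-1-\Gamma}3\Big\}\Big\}.$$

*For every fixed $\eta\in(0,1/2)$, Algorithm 2 with $L=\ell\lceil n^{\alpha+\eta(1+\Gamma)}/\ell\rceil$ has delay $2L$. It succeeds with probability $1-o(1)$ and uses $n^{O(\log n)}$ eigenvector computations.*

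The converse is proved in Appendix C and achievability in Appendix D. The theorem does not need $\Gamma>1$, so it also covers snapshots that are too weak for exact recovery.

**Remark IV.1 (Alarms).** On the success event, the output for a node switches exactly once per change, within $2L$ steps, unless the horizon ends first. It never switches otherwise. Indeed, blocks without a change return the true label, and the blocks adjacent to one with a change have none.

**Remark IV.2 (Comparison with non-private tracking).** Without privacy, the signs of $z_I^\emptyset$ give delay $2\ell=O(\log^2n)$ for every $K$; see Step 1 of Appendix D. Any polynomial delay in Theorem IV.1 is therefore caused by privacy. The running time has the same order as that of the stability mechanism in [1].

### B. Delay Lower Bounds

The next lemma drives our converses for $\delta>0$. Arrange the data in $N$ rows, one per user, and $J$ independent columns. Column $j$ has a parameter $\theta_j$, given which its $N$ entries are independent. An entry may be a whole segment of a user's history. Put

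$$\chi^2=2(e^\epsilon-1)^2+4N\delta.$$

**Lemma IV.1 (Variance inequality).** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP with output $Y\in\{0,1\}^J$, and let $\pi_1,\dots,\pi_J$ be finitely supported priors. Let $q_j(\theta)$ be the probability that $Y_j=1$ when $\theta_j=\theta$ and the other parameters are drawn independently from their priors. There are $[0,1]$-valued functions $g_j$ of column $j$ alone such that*

$$q_j(\theta)-N\delta\le\mathbb E_\theta g_j\le q_j(\theta)\ \text{ for every }\theta,\qquad \sum_{j=1}^J\mathbb E_{\theta\sim\pi_j}\operatorname{Var}_\theta(g_j)\le\chi^2N.$$

**Theorem IV.2 (Delay lower bound).** *Take $N=n-1$ in $\chi$, and suppose $N\delta\le1/12$. For $n$ large, every $(\epsilon,\delta)$-DP tracker with delay $D$ satisfies*

$$(D+1)^2\ge\frac{c(a,\zeta)\,J}{\chi^2\,n^{1+\Gamma}\log n},\qquad J=\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac T{3(D+1)}\Big\rfloor\Big\}.$$

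This holds even if only one known node ever changes, and even if the tracker sees the whole stream before answering. Pure privacy is far more restrictive.

**Proposition IV.1 (Pure privacy).** *If $n\ge3$ and $K>2\epsilon n+1$, every $(\epsilon,0)$-DP tracker with delay $D$ has $D+1>T/(2\epsilon n+2)$.*

These three results are proved in Appendix C.

### C. How Many Users Are Needed for Many Tests?

**Theorem IV.3 (Variance law).** *Consider any $T$ testing problems as in Section II-C, with $m^*<\infty$.*

1. *Suppose $N\delta\le1/12$ and an $(\epsilon,\delta)$-DP mechanism with $N$ users errs with probability at most $1/4$ in each round separately, for every parameter sequence. Then $\sum_tV_t(N)\le\chi^2N$ and $N\ge m^*/\lceil\chi\rceil$.*
2. *Let $\epsilon\le1$ and $\delta,\beta\in(0,1/2]$. The procedure of Section III-C is online and $(\epsilon,\delta)$-DP. For an absolute constant $C$, it makes no error with probability at least $1-\beta$ whenever*

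$$N\ge Cm^*\epsilon^{-3}\log^4\frac{NT}{\beta\delta}.$$

*In particular, for fixed $\epsilon>0$ and $0<\delta\le1/(12m^*)$,*

$$c_\epsilon\,m^*\le N^*\le C_\epsilon\,m^*\log^4(m^*T/\delta).$$

The proof is in Appendix E. The converse allows offline mechanisms, so answering online costs at most a polylogarithmic factor. We make no claim of computational efficiency for the testing procedure.

## V. Examples

We apply Theorem IV.3 to $T$ copies of one problem, with $\epsilon$ fixed, $\delta=1/T$ and $T\to\infty$. Then $N^*$ equals $m^*$ up to powers of $\log T$. In each example the hypotheses are $\theta\le1/4$ and $\theta\ge3/4$. Lower bounds on $V$ use the overlap inequality (1) of Appendix A.

*a) Bernoulli mean.* Let $\Theta=[0,1]$. The sample mean gives $V(m)\le1/(4m)$. Conversely, cross $[1/4,3/4]$ in $\lceil\sqrt m\rceil$ equal steps. Consecutive $m$-sample laws have overlap bounded below, and some step moves $\mathbb Ef$ by at least $c/\sqrt m$. Hence $V(m)\asymp1/m$ and $m^*\asymp\sqrt T$, the known rate [13].

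*b) Bernoulli mean with a gap.* Let $\Theta=\{1/4,3/4\}$. Majority vote gives $V(m)\le e^{-cm}$, and the overlap is at least $2^{-m}$. Hence $m^*\asymp\log T$, as stability arguments would suggest.

*c) Location with a sharp edge.* Let $X=\theta+U^{1/\nu}$, where $U$ is uniform on $[0,1]$, $\theta\in[0,1]$ and $\nu\in(0,1]$ is fixed. Take $f=\min\{1,X_1,\dots,X_m\}$. Its mean squared error is $O(m^{-2/\nu})$, so $V(m)=O(m^{-2/\nu})$.

Conversely, a shift by $h$ leaves a one-sample overlap of $1-h^\nu$. Cross $[0,1]$ in $k=\lceil(2m)^{1/\nu}\rceil$ equal steps. Consecutive $m$-sample laws then have overlap at least $1/2$, and some step moves $\mathbb Ef$ by at least $1/(3k)$. Thus $V(m)\ge1/(72k^2)$, and

$$m^*\asymp T^{\nu/(\nu+2)}.$$

The uniform distribution, $\nu=1$, needs $T^{1/3}$ users up to logarithms. Every exponent in $(0,1/3]$ occurs. These families have no gap in the parameter, yet they cost polynomially less than $\sqrt T$.

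## VI. Conclusion and Discussion

We have found the exponent of the optimal delay for tracking repeated community changes under one privacy budget. We have also characterized the private sample complexity of streams of dominated tests up to polylogarithmic factors. In both problems, the budget is spent on sampling variance.

Three questions remain open. Our upper and lower bounds match only for fixed $\epsilon$. Our tracker takes quasi-polynomial time, and we do not know whether polynomial time suffices. Finally, when $\alpha=0$ we obtain subpolynomial delay but do not determine whether constant delay is possible.

## Appendix A. Ancillary Facts

*Overlap.* For laws $P,Q$ with overlap $\omega=\int\min\{dP,dQ\}$ and any bounded $f$,

$$\omega\,(\mathbb E_Pf-\mathbb E_Qf)^2\le2\operatorname{Var}_Pf+2\operatorname{Var}_Qf.\tag{1}$$

To see this, integrate $(\mathbb E_Pf-\mathbb E_Qf)^2\le2(f-\mathbb E_Pf)^2+2(f-\mathbb E_Qf)^2$ against $\min\{dP,dQ\}$.

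*Chernoff bound.* If the $\xi_t\in[0,b]$ are independent and their means sum to at most $\mu$, then

$$\Pr\Big(\sum_t\xi_t\ge2\mu+bs\Big)\le e^{-s}.\tag{2}$$

This follows from $\mathbb Ee^{\xi_t/b}\le\exp\big((e-1)\mathbb E\xi_t/b\big)$.

*Standard mechanisms* [10]. For queries of sensitivity one, the first time a query plus fresh $\operatorname{Lap}(4/\epsilon)$ noise reaches a threshold perturbed once by $\operatorname{Lap}(2/\epsilon)$ is $\epsilon$-DP. If $\epsilon<1$, $\|G-G'\|\le\Delta_1$ and $\rho>\Delta_1\sqrt{2\log(1.25/\delta)}/\epsilon$, then $\mathcal N(G,\rho^2\mathbf I)$ and $\mathcal N(G',\rho^2\mathbf I)$ are $(\epsilon,\delta)$-indistinguishable.

*Matrix concentration* ([2], restated in [1]). Let $\mathbf B$ be a CBM matrix with edge probability $\Theta(\log(n)/n)$. For every $c>0$ there is $C$ such that $\|\mathbf B-\mathbb E\mathbf B\|\le C\sqrt{\log n}$ with probability at least $1-n^{-c}$.

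## Appendix B. Proof of Lemma III.1

Let $x,x'$ differ in user $u$. A set that is valid in round $j$ is valid in all earlier rounds, so the families $\mathcal W_j$ decrease with $j$.

*Step 1: The halting test.* If $S$ is valid for $x$ and $|S|<R$, then $S\cup\{u\}$ is valid for $x'$. Since $d_j\le R$ always, $d_j$ has sensitivity one. The first time that $d_j+Z_j\ge r/2+Z_0$ is therefore $(\epsilon/2)$-DP.

Except with probability $(J+1)e^{-\epsilon r/32}\le\beta\delta/20$, every $|Z_j|$ is below $r/4$. In that case the test does not fire when $d_j=0$, and it fires when $d_j>r$, that is, when $\mathcal W_j=\emptyset$. If $\emptyset$ is valid in round $J$, then every set of size at most $R$ is valid in every round. This proves the utility claim.

*Step 2: Sensitivity of the stream.* Put $\Pi_j=\mathcal W_j(x)\times\mathcal W_j(x')$, and let $j_0$ be the last round with $\Pi_j\neq\emptyset$, or $0$ if there is none. For $(S,S')\in\Pi_j$, the set $S\cup S'\cup\{u\}$ has size at most $R$ and gives identical statistics on $x$ and $x'$. By validity and the triangle inequality,

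$$\sum_{k\le j}\|f_k(x;S)-f_k(x';S')\|^2\le4\Delta^2.\tag{3}$$

Divide rounds $1,\dots,j_0$ into phases on which $\lfloor\log_2|\Pi_j|\rfloor$ is constant. Since $\Pi_j$ decreases and $|\Pi_j|\le(N+1)^{2r}$, there are at most $1+2r\log_2(N+1)$ phases. If $j$ lies in a phase starting at $j_1$, Jensen's inequality gives

$$\|F_j(x)-F_j(x')\|^2\le\frac2{|\Pi_{j_1}|}\sum_{(S,S')\in\Pi_{j_1}}\mathbb 1\{(S,S')\in\Pi_j\}\,\|f_j(x;S)-f_j(x';S')\|^2.$$

Sum over the phase, and apply (3) to each pair at the last round in which it belongs to $\Pi_j$. Each phase contributes at most $8\Delta^2$. Hence

$$\sum_{j\le j_0}\|F_j(x)-F_j(x')\|^2\le\Delta_1^2.$$

*Step 3: Privacy.* For $j\le j_0$, set $G_j=F_j(x)$ and $G_j'=F_j(x')$. For $j>j_0$, at most one of these two averages is defined. Set both $G_j$ and $G_j'$ equal to it, or to zero if neither is defined. Then $\|G-G'\|\le\Delta_1$.

Consider the two ideal processes that release $G$ and $G'$ with Gaussian noise until the Laplace test fires on $x$ and on $x'$, respectively. By composition and post-processing, they are $(\epsilon,\delta/2)$-indistinguishable. By Step 1, each agrees with Algorithm 1 except with probability $\delta/40$. Since $\delta/2+(1+e^\epsilon)\delta/40\le\delta$, the algorithm is $(\epsilon,\delta)$-DP. ∎

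## Appendix C. Proofs for Section IV-B

### A. Proof of Lemma IV.1

Let $\mu_x$ be the output law on input $x$. Let $x^{(u)}$ be $x$ with row $u$ replaced by a fixed row. Define the sub-probability measure

$$\tilde\mu_x(y)=\min\Big\{\mu_x(y),\ \min_ue^\epsilon\mu_{x^{(u)}}(y)\Big\}.$$

Privacy gives

$$\sum_y\big(\mu_x(y)-\tilde\mu_x(y)\big)\le\sum_u\sum_y\big(\mu_x(y)-e^\epsilon\mu_{x^{(u)}}(y)\big)_+\le N\delta.\tag{4}$$

Put $G_j(x)=\sum_yy_j\tilde\mu_x(y)$. Obtain $g_j$ by integrating $G_j$ over all other columns, with their parameters drawn from the priors. The first claim follows from (4).

Now draw all parameters $\theta$ from the priors, and then draw the data $X$. Let $h_{u,j}$ be $g_j$ minus its conditional expectation given $\theta_j$ and the entries of column $j$ outside row $u$. The Efron–Stein inequality states that $\operatorname{Var}_\theta(g_j)\le\sum_u\mathbb E_\theta h_{u,j}^2$. It therefore suffices to prove, for each $u$, that

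$$\mathcal V:=\sum_j\mathbb Eh_{u,j}^2\le\chi^2.$$

Column $j$ and its parameter are independent of the other columns. Hence $\mathbb Eh_{u,j}^2=\mathbb E[h_{u,j}g_j]=\mathbb E[h_{u,j}G_j(X)]$. Writing $\Psi(y)=\sum_jy_jh_{u,j}$, we get

$$\mathcal V=\mathbb E\sum_y\Psi(y)\tilde\mu_X(y).$$

Condition on $\theta$ and on all rows except $u$. Then $\mu'=\mu_{X^{(u)}}$ is fixed, while the $h_{u,j}$ are independent over $j$ and centered. Therefore

$$\mathbb E\sum_y\Psi(y)\mu'(y)=0,\qquad\mathbb E\sum_y\Psi(y)^2\mu'(y)\le\mathcal V.$$

Write $\tilde\mu_X=\varrho\,\mu'$ with $0\le\varrho\le e^\epsilon$. By Cauchy–Schwarz,

$$\mathcal V=\mathbb E\sum_y\Psi\,(\varrho-1)\,\mu'\le\sqrt{\mathcal V}\,\Big(\mathbb E\sum_y(\varrho-1)^2\mu'\Big)^{1/2}.$$

Let $s=(e^{-\epsilon}-\varrho)_+\in[0,1]$, so that $|\varrho-1|\le e^\epsilon-1+s$. By privacy and (4),

$$\sum_ys\,\mu'\le\sum_y(e^{-\epsilon}\mu'-\mu_X)_++\sum_y(\mu_X-\tilde\mu_X)\le2N\delta.$$

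Thus $\sum_y(\varrho-1)^2\mu'\le\chi^2$, and $\mathcal V\le\chi^2$. ∎

### B. Proof of Theorem IV.2

Assume $J\ge1$. Start with all labels equal to $+1$, and let only node 1 change. The users are the $n-1$ pairs containing node 1. The other pairs have a fixed law and count as internal randomness of the mechanism.

Use $J$ consecutive segments of length $3(D+1)$ as columns. Each has a parameter $k\in\{0,\dots,D+1\}$ with the uniform prior. Node 1 has label $+1$ for the first $2(D+1)-k$ steps of the segment and $-1$ afterwards. Leftover time is appended to the last segment, with label $-1$. All these sequences belong to $\mathcal S(K,D)$.

Let $Y_j$ indicate that the tracker outputs $-1$ for node 1 at step $2(D+1)$ of segment $j$. Definition 2 gives $q_j(0)\le1/4$ and $q_j(D+1)\ge3/4$. The function $g_j$ of Lemma IV.1 therefore satisfies $\mathbb E_{D+1}g_j-\mathbb E_0g_j\ge1/3$.

The laws with parameters $k$ and $k+1$ differ in exactly one snapshot. Their overlap $\omega$ is that of the two possible laws of row 1 of that snapshot. By Cauchy–Schwarz and (1),

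$$\frac\omega{9(D+1)}\le\omega\sum_{k=0}^D(\mathbb E_{k+1}g_j-\mathbb E_kg_j)^2\le4\sum_{k=0}^{D+1}\operatorname{Var}_k(g_j).$$

Divide by $D+2\le2(D+1)$ and sum over $j$. Lemma IV.1 yields

$$\frac{J\omega}{72(D+1)^2}\le\chi^2n.\tag{5}$$

It remains to bound $\omega$. The two laws agree on every row with equally many entries $+1$ and $-1$. Put $\lambda=(n-1)p\sqrt{\zeta(1-\zeta)}$ and $b=\lfloor\lambda\rfloor=\Theta(\log n)$. Keeping only the rows with $b$ entries of each sign,

$$\omega\ge\frac{(n-1)!}{b!^2(n-1-2b)!}\big(p^2\zeta(1-\zeta)\big)^b(1-p)^{n-1-2b}=(1+o(1))\frac{\lambda^{2b}}{b!^2}e^{-np}.$$

By Stirling's formula, this is at least $ce^{2\lambda-np}/\lambda\ge cn^{-\Gamma}/\log n$. Substituting in (5) proves the theorem. ∎

*Converse part of Theorem IV.1.* We may assume $\alpha>0$, so $K\to\infty$. Here $\chi=O(1)$ and $(n-1)\delta\to0$. There are three cases.

- If $J=\lfloor K/2\rfloor$, then $(D+1)^2\ge n^{\kappa-1-\Gamma-o(1)}$.
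- If $J=\lfloor T/(3(D+1))\rfloor\ge1$, then $J\ge T/(6(D+1))$, so $(D+1)^3\ge n^{\tau-1-\Gamma-o(1)}$.
- If $J=0$, then $D+1>T/3$.

In each case $D+1\ge n^{\alpha-o(1)}$. ∎

### C. Proof of Proposition IV.1

Take $J=\min\{K,\lfloor T/(D+1)\rfloor\}$ segments of length $D+1$. Give node 1 an arbitrary constant label in each segment, and keep all other labels fixed. These $2^J$ sequences are admissible. For each, the outputs at the ends of the segments spell out the chosen pattern with probability at least $3/4$.

Any two of these streams can be coupled to differ in at most $n-1$ pair histories. By group privacy, under one fixed sequence each of the $2^J$ patterns has probability at least $\frac34e^{-\epsilon n}$. Hence $J\le2\epsilon n+1<K$. It follows that $\lfloor T/(D+1)\rfloor\le2\epsilon n+1$, which gives the claim. ∎

## Appendix D. Achievability in Theorem IV.1

Privacy follows from Lemma III.1 by conditioning on the marks. Here $R=O(\log n)$, so there are $n^{O(\log n)}$ sets $S$, which gives the running time. It remains to prove accuracy.

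Put $\Gamma'=(1-\eta)\Gamma$, and omit the superscript when $S=\emptyset$. All estimates below are uniform in $t$, in $i$, in $|S|\le R$ and in the label sequence.

Let $\mathcal E_t$ be the event that $\|\mathbf B_t-\mathbb E\mathbf B_t\|\le C\sqrt{\log n}$ and that each row of $\mathbf A_t$ has at most $C\log n$ nonzero entries. Since $\mathbf B_t\sim\mathsf{CBM}(\sigma_t,\eta p,\zeta)$, matrix concentration and a binomial tail bound give $\Pr(\mathcal E_t^c)\le n^{-\tau-1}$ for large $C$.

For the analysis, choose the sign in Step 2 of Algorithm 2 so that $w_t^S=\operatorname{clip}(\sqrt n\,v_t^S)$ with $\langle v_t^S,\sigma_t\rangle\ge0$. This makes different snapshots independent. We check below that the algorithm makes the same choice when all the events $\mathcal E_t$ hold.

### A. One Snapshot

We drop the index $t$. Let $\deg_S(i)$ be the number of pairs in $S$ that contain $i$.

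**Lemma D.1.**

1. *On $\mathcal E$, we have $\|w^S-\sigma\|=O(\sqrt{n/\log n})$ and $\|y^S-y\|\le n^{o(1)}$.*
2. $\Pr\big(\mathcal E,\ y(i)\ne\sigma(i)\big)\le n^{-\Gamma'+o(1)}$.
3. $\mathbb E\big[\mathbb 1_{\mathcal E}\,(y^S(i)-y(i))^2\big]\le n^{-1-\Gamma'+o(1)}\big(\deg_S(i)+1/n\big)$.

*Proof.* Let $\mathcal E'\supseteq\mathcal E$ be the event that $\mathbf B$ satisfies the norm bound and has at most $C\log n$ nonzero entries in each row. It is determined by $\mathbf B$.

*The eigenvector.* Work on $\mathcal E'$. Put $\bar\sigma=\sigma/\sqrt n$ and $\lambda=\eta np(1-2\zeta)=\Theta(\log n)$, and write

$$\mathbf B^S=\lambda\bar\sigma\bar\sigma^{\top}+\mathbf W.$$

Deleting $S$ changes $\mathbf B$ by at most $\sqrt{2R}$ in Frobenius norm, so $\|\mathbf W\|=O(\sqrt{\log n})$. The absolute row sums of $\mathbf W$ are $O(\log n)$. By Weyl's inequality, the top eigenvalue of $\mathbf B^S$ is $\lambda_S=\lambda+O(\sqrt{\log n})$, and all others are $O(\sqrt{\log n})$. The eigenvalue equation gives

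$$v^S=\gamma\sum_{k\ge0}(\mathbf W/\lambda_S)^k\bar\sigma,\qquad\gamma=\lambda\langle\bar\sigma,v^S\rangle/\lambda_S\ge0.$$

The sum is within $O(1/\sqrt{\log n})$ of $\bar\sigma$. Since $\|v^S\|=1$, we get $\gamma=1+O(1/\sqrt{\log n})$ and $\|v^S-\bar\sigma\|=O(1/\sqrt{\log n})$. As $\operatorname{clip}$ is 1-Lipschitz and fixes $\sigma$, the first bound of part 1 follows.

The $k$th term of the sum has sup norm at most $\min\{C^k/\sqrt n,\ (C/\sqrt{\log n})^k\}$. Use the first bound for $k\le\lceil2\log n/\log\log n\rceil$ and the second for larger $k$. This gives $\|v^S\|_\infty\le n^{-1/2+o(1)}$.

Next, $(\mathbf B^S-\lambda_\emptyset\mathbf I)v=-(\mathbf B-\mathbf B^S)v$, and the right side has norm at most $2R\|v\|_\infty$. Every eigenvalue of $\mathbf B^S$ except the top one is at distance at least $\lambda/2$ from $\lambda_\emptyset$. So the component of $v$ orthogonal to $v^S$ has norm at most $4R\|v\|_\infty/\lambda$. Since $\langle v,v^S\rangle>0$,

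$$\|w^S-w\|\le\sqrt n\,\|v^S-v\|\le n^{o(1)}.\tag{6}$$

Moreover, $w^S=w$ unless some pair in $S$ is nonzero in $\mathbf B$, which has probability at most $Rp$. Hence

$$\mathbb E\big[\mathbb 1_{\mathcal E'}\|w^S-w\|^2\big]\le n^{-1+o(1)}.\tag{7}$$

On $\mathcal E$ we have $\|\mathbf H^S\|\le C\log n$. Therefore

$$\|y^S-y\|\le\|(\mathbf H-\mathbf H^S)w\|+\|\mathbf H^S(w-w^S)\|\le2R+C\log n\,\|w-w^S\|.$$

Together with (6), this completes part 1.

*The refinement.* Condition on a matrix $\mathbf B$ in $\mathcal E'$. The entries $H_{ij}$ with $B_{ij}\neq0$ vanish. The others are independent CBM entries with edge probability $p'=(1-\eta)p/(1-\eta p)$.

Fix $i$ and put $\xi^S(j)=w^S(j)\,\mathbb 1\{\{i,j\}\notin S\}$. Define the margin

$$M^S=\sigma(i)\sum_jH_{ij}\,\xi^S(j),$$

so that $\sigma(i)y^S(i)=\operatorname{clip}(M^S)$. Let

$$h=\tfrac12\log\tfrac{1-\zeta}\zeta,\qquad\varphi(s)=(1-\zeta)e^{-hs}+\zeta e^{hs}-1.$$

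Then $\varphi(1)=-\Gamma/a$. For $j\neq i$ with $B_{ij}=0$,

$$\mathbb E\big[e^{-h\sigma(i)H_{ij}\xi^S(j)}\,\big|\,\mathbf B\big]=1+p'\varphi\big(\sigma(j)\xi^S(j)\big).$$

The function $\varphi$ is Lipschitz on $[-1,1]$, and $\sum_j|\xi^S(j)-\sigma(j)|=o(n)$ by the eigenvector bound. So the product of these factors over all but $O(\log n)$ indices is at most

$$\exp\big(-p'n(\Gamma/a-o(1))\big)=n^{-\Gamma'+o(1)}.$$

If $M^S<1$, then the sum without its $j$th term is below $2$. Markov's inequality, applied with and without that term, gives

$$\Pr(M^S<1\mid\mathbf B)\le n^{-\Gamma'+o(1)},\qquad\Pr(H_{ij}\ne0,\ M^S<1\mid\mathbf B)\le n^{-1-\Gamma'+o(1)}.\tag{8}$$

The first bound with $S=\emptyset$ proves part 2.

If both $M$ and $M^S$ are at least $1$, then $y(i)=y^S(i)$. Thus on $\mathcal E$, by Cauchy–Schwarz over the nonzero entries of row $i$,

$$(y^S(i)-y(i))^2\le C\log n\sum_j\mathbb 1\{H_{ij}\ne0\}\,\big(\xi^S(j)-w(j)\big)^2\big(\mathbb 1\{M<1\}+\mathbb 1\{M^S<1\}\big).$$

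By (8), the conditional expectation of the right side is at most $n^{-1-\Gamma'+o(1)}\|\xi^S-w\|^2$. Finally, $\|\xi^S-w\|^2\le2\|w^S-w\|^2+2\deg_S(i)$, and (7) proves part 3. ∎

### B. The Whole Stream

Fix a sequence in $\mathcal S(K,2L)$. All the events $\mathcal E_t$ hold with probability $1-o(1)$. In that case, part 1 of Lemma D.1 gives, for all $S$ and $t$,

$$\langle w_t^S,w_{t-1}^S\rangle\ge\langle\sigma_t,\sigma_{t-1}\rangle-o(n)\ge n/3-o(n)>0.$$

By induction on $t$, the algorithm chooses the same signs as the analysis.

Call a sub-block *settled* for node $i$ if $\sigma_t(i)$ is constant on it. By the spacing condition, each block has at most one unsettled sub-block for $i$. The number of these in complete blocks is at most $K'=\min\{K,T/L\}$. The definition of $\alpha$ and the bound $L\ge n^\alpha$ give

$$K'n^{-1-\Gamma}\le n^{2\alpha}.\tag{9}$$

*Step 1: Settled sub-blocks are exact.* Put $k_0=\lceil\tau\rceil+2$. Except with probability $n^2T(\ell p)^{k_0+1}=o(1)$, no pair is nonzero in more than $k_0$ snapshots of any sub-block.

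By part 2 of Lemma D.1, except with probability $nT\,2^\ell n^{-(\Gamma'-o(1))\ell/8}=o(1)$, no node has more than $\ell/8$ times in any sub-block at which $\mathcal E_t$ holds and $y_t(i)\ne\sigma_t(i)$.

Suppose these two statements and all the $\mathcal E_t$ hold. Deleting any $S$ with $|S|\le R$ alters at most $k_0R\le\ell/8$ snapshots of a sub-block. So $y_t^S(i)=\sigma_t(i)$ for at least $3\ell/4$ of its times. If $I$ is settled for $i$, the average of $\sigma_t(i)y_t^S(i)$ over $I$ is at least $1/2$. Hence

$$z_I^S(i)=\sigma_t(i)\qquad\text{for }t\in I\text{ and all }|S|\le R.\tag{10}$$

*Step 2: Unsettled sub-blocks are stable in total.* Let $\mathcal U_t$ be the set of nodes for which the sub-block containing $t$ is unsettled. Summing over the times in complete blocks, put

$$Q_S=\sum_t\mathbb 1_{\mathcal E_t}\sum_{i\in\mathcal U_t}\big(y_t^S(i)-y_t(i)\big)^2.$$

The summands are independent over $t$, and each is at most $n^{o(1)}$ by part 1 of Lemma D.1. Each node lies in $\mathcal U_t$ for at most $\ell K'$ times, and $\sum_i(\deg_S(i)+1/n)\le2R+1$. Part 3 of the lemma and (9) give

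$$\mathbb EQ_S\le\ell K'(2R+1)\,n^{-1-\Gamma'+o(1)}\le n^{2\alpha+\eta\Gamma+o(1)}.$$

Apply (2) with $s=R\log(n^2)+\log n$ and take a union bound over $S$. With probability at least $1-1/n$, we have $Q_S\le n^{2\alpha+\eta\Gamma+o(1)}$ for all $|S|\le R$.

By (10), only the one unsettled sub-block of a node can contribute to the difference of its block statistics. On such a sub-block $I$,

$$\big(z_I^S(i)-z_I(i)\big)^2\le\frac4\ell\sum_{t\in I}\big(y_t^S(i)-y_t(i)\big)^2.$$

Each sub-block has weight $\ell/L$ in its block, so

$$\sum_j\|f_j(\mathbf A;S)-f_j(\mathbf A;\emptyset)\|^2\le\frac{4\ell Q_S}{L^2}\le n^{-\eta(2+\Gamma)+o(1)}\le\frac{\Delta^2}4.$$

By the triangle inequality, $\emptyset$ is valid in the last round.

*Step 3: The output.* By Lemma III.1, the mechanism halts with probability $o(1)$. By (10), $F_j(i)$ is exactly the label of $i$ whenever that label is constant on block $j$. The noise level is $\rho=O(\Delta\log^{3/2}n)=O(\log^{-3/2}n)$. So all of the at most $nT$ noise coordinates are below $1$ in absolute value, with probability $1-o(1)$.

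If $t\ge L$, the last complete block lies in $(t-2L,t]$. The output is therefore correct for every node with no change in that interval. If $t<L$, such a node still has its initial label. The tracker thus has delay $2L$. Since $\eta$ can be taken arbitrarily small, $D^*\le n^{\alpha+o(1)}$. ∎

## Appendix E. Proof of Theorem IV.3

### A. A Minimax Identity

Regard $\mathcal F_t(m)$ as a subset of $L^\infty$ of the dominating product measure. It is convex and weak-* compact. The identity

$$\operatorname{Var}_\theta f=\sup_{g\text{ bounded}}\big\{2\operatorname{Cov}_\theta(f,g)-\operatorname{Var}_\theta g\big\}$$

shows that $f\mapsto\operatorname{Var}_\theta f$ is convex and weak-* lower semicontinuous.

Fan's theorem [24] allows the exchange of a minimum over a compact convex set with a supremum over a convex set, for a function that is convex and lower semicontinuous in the first variable and concave in the second. Therefore, when $\mathcal F_t(m)\neq\emptyset$, the infimum defining $V_t(m)$ is attained, and

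$$V_t(m)=\sup_\pi\ \min_{f\in\mathcal F_t(m)}\mathbb E_{\theta\sim\pi}\operatorname{Var}_\theta f,\tag{11}$$

where $\pi$ ranges over finitely supported priors. Averaging a minimizer over permutations of its arguments gives a symmetric minimizer.

### B. Converse

Fix priors $\pi_1,\dots,\pi_T$ and apply Lemma IV.1 with rounds as columns. We have $\mathbb E_\theta g_t\le1/4$ on $\Theta_{t,0}$ and $\mathbb E_\theta g_t\ge3/4-1/12=2/3$ on $\Theta_{t,1}$. Thus $g_t\in\mathcal F_t(N)$, and

$$\sum_t\min_{f\in\mathcal F_t(N)}\mathbb E_{\theta\sim\pi_t}\operatorname{Var}_\theta f\le\chi^2N.$$

Take the supremum over each prior. By (11), $\sum_tV_t(N)\le\chi^2N$.

Averaging a test over $k$ disjoint groups shows that $V_t(kN)\le V_t(N)/k$. With $k=\lceil\chi\rceil$, we get $\sum_tV_t(kN)\le kN$. Hence $m^*\le kN$.

### C. Achievability

Privacy is Lemma III.1. Put $m=m^*$ and $\Lambda=\log(NT/(\beta\delta))$, so that $R=O(\Lambda/\epsilon)$. For large $C$, the assumption on $N$ gives $N\ge20mR$.

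Fix $t$ and $|S|\le R$. Put $k=N-|S|$, $U=f_t(X;\emptyset)$ and $U^S=f_t(X;S)$. A uniformly random $m$-set of users meets $S$ with probability at most $mR/N$, so

$$|U-U^S|\le mR/N.\tag{12}$$

Let $W_j$ be the variance carried by the order-$j$ terms in the Hoeffding decomposition of $\phi_t$. Then $\sum_jW_j=\operatorname{Var}\phi_t\le V_t(m)$. The U-statistic on $k$ samples has variance $\sum_jW_j\binom mj/\binom kj$. Also, $U$ is the conditional expectation of $U^S$ given the unordered sample, so $\mathbb E(U-U^S)^2=\operatorname{Var}U^S-\operatorname{Var}U$. Consequently,

$$\mathbb E(U-U^S)^2=\sum_{j=1}^mW_j\frac{\binom mj}{\binom kj}\Bigg(1-\frac{\binom kj}{\binom Nj}\Bigg)\le\sum_{j=1}^mW_j\Big(\frac mk\Big)^j\frac{jR}N\le\frac{2mR}{N^2}V_t(m).$$

The last step uses $k\ge N/2$ and $j(m/k)^j\le m/k$, which holds because $m/k\le1/2$.

Rounds are independent and $\sum_tV_t(m)\le m$. Apply (2) with

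$$\mu=2Rm^2/N^2,\qquad b=(mR/N)^2,\qquad s=R\log(N+1)+\log(4/\beta),$$

and take a union bound over $S$. With probability at least $1-\beta/4$, every $|S|\le R$ satisfies

$$\sum_t\big(f_t(X;S)-f_t(X;\emptyset)\big)^2\le5(mR/N)^2s\le\Delta^2/4.$$

Then $\emptyset$ is valid in round $T$, and Algorithm 1 halts with probability at most $\beta/4$.

The released value differs from $\mathbb E\phi_t$ by three terms.

1. By (12), $|F_t-U|\le mR/N\le1/20$.
2. Hoeffding's inequality for U-statistics [25] gives $\Pr(|U-\mathbb E\phi_t|>1/20)\le2e^{-\lfloor N/m\rfloor/200}\le\beta/(4T)$.
3. We have $\Delta=O\big((m/N)\Lambda^2\epsilon^{-3/2}\big)$, and hence $\rho=O\big((m/N)\Lambda^{7/2}\epsilon^{-3}\big)$. For large $C$, the Gaussian noise exceeds $1/20$ in absolute value with probability at most $\beta/(4T)$.

With probability at least $1-\beta$, every released value is therefore within $3/20<1/6$ of $\mathbb E\phi_t$. Thresholding at $1/2$ then makes no error.

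For the final assertion, the upper bound follows from part 2 with $\beta=1/4$ and budget $\min\{\epsilon,1\}$. For the lower bound, either $N^*\ge m^*$, or $N^*\delta\le1/12$ and part 1 applies with $\chi^2\le2(e^\epsilon-1)^2+1/3$. ∎
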